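\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Forb}{\mathrm{Forb}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{A Necessary and Sufficient Condition for Nested Combination with Arbitrary Decidable Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

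\begin{abstract}
Echenim and Peltier gave sufficient conditions for combining instantiation procedures for a base theory, such as a theory of array indices, and a nesting theory, such as a theory of array elements. We replace their side conditions by one weaker condition on the base theory, and we prove a converse. In their setting, where base and nesting sorts are disjoint and no function leads from the latter to the former, the combination is decidable for every decidable nesting theory if and only if certain finite sets of instantiation patterns, called tight covers, can be computed. We give a similar characterization of refutational completeness for recursively axiomatized first-order nesting theories. We also decide the existence of tight covers for integer constraints that compare variables and ground terms by order, equality and congruence.
\end{abstract}

\section{Introduction}

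Verification conditions often contain universal quantifiers, whereas solvers are most effective on ground formulas. An \emph{instantiation scheme} bridges this gap by replacing a clause set with an equisatisfiable set of ground instances. The quantified clauses frequently involve two theories. For instance, the clause
\begin{equation}\label{eq:inj}
0\not\le x\ \vee\ y\le x\ \vee\ y\not\le n\ \vee\ a(x)\not\simeq a(y)
\end{equation}
says that the array $a$ is injective on $[0,n]$. Its first three literals belong to a \emph{base} theory $\B$, which selects indices. The last one belongs to a \emph{nesting} theory $\N$, which constrains the values stored there. The combination is written $\N[\B]$. As in \cite{EP}, base and nesting sorts are disjoint, no function leads from the latter to the former, and the two parts of a clause communicate only through base variables.

Echenim and Peltier \cite[Theorem 25]{EP} construct a complete instantiation procedure for $\N[\B]$ from complete procedures for $\B$ and $\N$. The base procedure must use one finite set of ground terms for all variables. This set must depend monotonically on the input and must not grow when disjunctions of input clauses are added. The nesting procedure must be monotonic, and invariant under replacement of base terms. Their theorem leaves open whether other base theories can be combined with arbitrary nesting theories, by instantiation or by some other method.

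In this paper we determine exactly which ones can. The base parts of the clauses define relations on each base interpretation. A \emph{tight cover} is a finite set of finite relational structures such that every base interpretation receives a homomorphism from one of them, and each of them receives a homomorphism from some base interpretation. Our main result, Theorem~\ref{thm:main}, has two parts.
\begin{enumerate}
\item A tight cover can be combined with \emph{every} complete nesting procedure, and termination is preserved. Neither monotonicity nor invariance is needed. The instances may use fresh constants, which are constrained by one ground base formula. The hypotheses of \cite{EP} yield a tight cover that needs no such constants, and tight covers also exist where those hypotheses fail.
\item Conversely, if $\N[\B]$ is decidable for every decidable $\N$, by whatever algorithms, then tight covers exist and can be computed. Thus instantiation reaches every base theory for which a general decidability result is possible.
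\end{enumerate}
Theorem~\ref{thm:semi} characterizes in the same way the base theories over which unsatisfiability is semi-decidable for all recursively axiomatized first-order nesting theories. Theorem~\ref{thm:int} applies both criteria to integer constraints that compare variables and ground terms by order, equality and congruence. For these, the second criterion always holds and the first is decidable.

\subsection*{Comparison with Related Work}

The array property fragment \cite{BMS}, the fragments of Ge and de Moura \cite{GM}, and the instantiation method of Horbach, Voigt and Weidenbach \cite{HVW} give sufficient conditions for particular index constraints. Local theory extensions \cite{SS} give a semantic condition that is established for each extension. Our model construction copies values along a map between index sets, and is an abstract form of the projection argument of \cite{BMS}. Some of these works allow indices and elements to share a sort, which we do not.

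Apart from \cite{EP}, the closest positive result is the semantic fragment of \textsc{Strand} \cite{MPQ}. It is decidable for any data theory with a decidable quantifier-free fragment, because its formulas have finitely many minimal structures under satisfiability-preserving embeddings. Tight covers develop this idea for homomorphisms and for arbitrary, possibly infinite, base structures. To our knowledge, the necessity of such a condition has not been proved before.

For disjoint unions of quantifier-free theories, Przybocki, Toledo and Zohar \cite{PTZ} showed that the decidable theories that combine with every decidable theory are exactly the shiny ones. We borrow their strategy of probing a theory with \emph{test theories}. The device of tying the size of models to the running time of a machine comes from Bonacina et al.\ \cite{BGNRZ}. Disjoint theories interact only through cardinalities. In a nested combination they interact through whole relational structures, and our test theories are built from the base theory itself.

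Compactness of the base theory is a classical hypothesis for the completeness of hierarchic superposition \cite{BGW}. Baumgartner and Waldmann \cite{BW} also obtain completeness for a fragment of integer arithmetic. The positive half of Theorem~\ref{thm:semi} is a compactness argument of this kind; what we add is the exact form of the hypothesis and its necessity. Finally, Voigt \cite{Voigt} decides the Bernays--Sch\"onfinkel--Ramsey fragment with strict order constraints over the reals. Such results use the structure of one nesting theory, and so do not conflict with our converse.

\subsection*{Organization of the Paper}

Section~\ref{sec:prel} fixes the framework. Section~\ref{sec:comb} defines covers and the combined scheme, and proves the two characterizations. Section~\ref{sec:appl} recovers the completeness theorem of \cite{EP} and treats integer indices and finite data structures. Section~\ref{sec:disc} discusses the limits of the results.

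\section{Preliminaries}\label{sec:prel}

\subsection{Syntax and Semantics}

We use many-sorted first-order logic with equality, over effectively presented countable signatures. Sorts denote nonempty sets, and all maps and substitutions respect sorts. There are finitely many \emph{base sorts}; the others are \emph{nesting sorts}. Function and predicate symbols are divided likewise. \emph{Base symbols} involve base sorts only. \emph{Nesting symbols} may have arguments of any sort, but the result of a nesting function has a nesting sort. We also have an unlimited supply of \emph{fresh constants} of the base sorts. They occur in no input or axiom and may be interpreted freely.

A \emph{clause} is a finite disjunction of literals and an \emph{$\omega$-clause} is a possibly infinite one. Their variables are universally quantified. A \emph{base clause} contains only base symbols and base variables. A \emph{nesting} clause or $\omega$-clause contains only nesting symbols, and no equation between terms of a base sort. In particular, all its terms of base sorts are variables.

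\subsection{Specifications}

\begin{definition}
A \emph{guard} is a pair $\gamma=(D,\bar x)$, where $D$ is a base clause and the \emph{interface} $\bar x$ is a tuple of distinct variables of $D$. A \emph{guard set} is a finite set of guards containing the \emph{trivial guard}, whose clause and interface are empty. A \emph{base specification} is a pair $\B=(\I,\GG)$, where $\I$ is a class of interpretations of the base signature and $\GG$ is a set of guard sets.
\end{definition}

\begin{definition}
A \emph{nesting specification} is a pair $\N=(\Ax,\CC)$, where $\Ax$ is a set of nesting $\omega$-clauses and $\CC$ is a class of finite sets of nesting clauses. A clause set is \emph{$\N$-satisfiable} if it has a model satisfying $\Ax$, the base symbols being interpreted arbitrarily.

An \emph{$\N$-problem} is a finite set of instances of clauses from one member of $\CC$, obtained by replacing all base variables, and only those, by ground terms. $\N$ is \emph{decidable} if the $\N$-satisfiability of $\N$-problems is decidable. It is \emph{enumerable} if $\Ax$ is a recursively enumerable set of finite clauses.
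\end{definition}

\begin{definition}
A \emph{problem of $\N[\B]$} is a pair $(\Gamma,S)$, where $\Gamma\in\GG$ and $S$ is a finite set of clauses $C=C^B\vee C^N$ such that:
\begin{itemize}
\item $\{C^N\mid C\in S\}\in\CC$;
\item each $C$ comes with a guard $\gamma_C=(C^B,\bar x_C)\in\Gamma$, and every variable common to $C^B$ and $C^N$ occurs in $\bar x_C$.
\end{itemize}
A set of formulas is \emph{satisfiable} if it has a model that satisfies $\Ax$ and whose restriction to the base signature is in $\I$. We call $\N[\B]$ \emph{decidable} if the satisfiability of $S$ is decidable for its problems $(\Gamma,S)$.
\end{definition}

Algorithms are only required to work on admissible inputs, so $\GG$ and $\CC$ need not be decidable. This is the setting of \cite{EP} with two relaxations: $\I$ need not be axiomatizable, and an interface may omit variables. The restriction in \cite{EP} to term-generated interpretations does not affect satisfiability, since all axioms there are universal.

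\begin{example}
We write $\I_\ZZ$ for the class of interpretations with domain $\ZZ$ in which $0,1,+,-,\le$ and the congruences $\simeq_k$ modulo $k\ge1$ are standard. Further constants, called \emph{parameters}, take arbitrary values. Clause~\eqref{eq:inj} has the guard $(0\not\le x\vee y\le x\vee y\not\le n,\ (x,y))$, where $n$ is a parameter. In examples we do not mention the trivial guard, and take it to hold in every structure.
\end{example}

\subsection{Instantiation Procedures}

\begin{definition}
An \emph{instantiation procedure} $\Theta$ for $\N$ maps each $\N$-problem $P$ to a set of ground instances of clauses of $P$. It is \emph{complete} if $\Theta(P)$ is $\N$-satisfiable only when $P$ is, and \emph{terminating} if $\Theta(P)$ is always finite.
\end{definition}

Completeness is the first of the three conditions that define nesting-complete procedures in \cite[Definition 16]{EP}, restricted to finite inputs. We do not assume the other two.

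\subsection{Homomorphisms}

Let $\Gamma$ be a guard set. A \emph{$\Gamma$-structure} $A$ has a nonempty set for each base sort and, for each $\gamma=(D,\bar x)\in\Gamma$, a relation $\gamma^A$ on the sorts of $\bar x$. Nullary relations are truth values. A \emph{fact} of $A$ is a pair $(\gamma,\bar u)$ with $\bar u\in\gamma^A$, and $|A|$ is the total number of elements. Substructures are induced and have nonempty sorts. A \emph{homomorphism} is a map that preserves facts. We write $A\to A'$, and say that $A$ \emph{maps to} $A'$, if there is one. Finite structures are considered up to isomorphism.

\begin{proposition}\label{prop:compact}
Let $\F$ be a finite set of finite $\Gamma$-structures. If every finite substructure of $A$ maps to a member of $\F$, then so does $A$.
\end{proposition}

\begin{proof}
Suppose that $A\not\to F$ for each $F\in\F$. As $F$ is finite, propositional compactness gives a finite substructure $A_F$ of $A$ with $A_F\not\to F$. A finite substructure containing all the $A_F$ maps to no member of $\F$.
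\end{proof}

\begin{definition}
For $I\in\I$, the $\Gamma$-structure $I_\Gamma$ has the same domains as $I$. A tuple $\bar d$ is in the relation of $(D,\bar x)$ if some valuation sending $\bar x$ to $\bar d$ makes $D$ \emph{false} in $I$.
\end{definition}

For a finite $\Gamma$-structure $F$, take a variable $y_u$ for each element $u$. For every fact $((D,\bar x),\bar u)$, form a copy of $D$ with $\bar x$ replaced by $y_{\bar u}$ and all other variables replaced by new ones. Let $E_F$ be the disjunction of these copies. A valuation that falsifies $E_F$ amounts to a homomorphism together with witnesses for its facts. Hence, as in the usual correspondence between structures and conjunctive queries \cite{CM},
\begin{equation}\label{eq:diag}
I\models E_F\quad\text{if and only if}\quad F\not\to I_\Gamma .
\end{equation}

\section{Nested Combination by Covers}\label{sec:comb}

Throughout this section $\B=(\I,\GG)$ is an arbitrary base specification.

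\subsection{Conditions on the Base Specification}

\begin{definition}
Let $\Gamma$ be a guard set. A finite $\Gamma$-structure $F$ is \emph{sufficient} if $J_\Gamma\to F$ for some $J\in\I$. A set $\F$ of finite $\Gamma$-structures is a \emph{cover} of $\Gamma$ if for every $I\in\I$ there is $F\in\F$ with $F\to I_\Gamma$. A cover is \emph{tight} if it is finite and all its members are sufficient.
\end{definition}

A tight cover thus provides homomorphisms $J_\Gamma\to F\to I_\Gamma$ for every $I$. The second shows that the instances described by $F$ must hold in any model over $I$. The first turns a model of these instances into a model over $J$. The interpretations $I$ and $J$ may differ.

\begin{example}
Over $\I_\ZZ$, let $S$ consist of \eqref{eq:inj} and the clause $100\le n$, with guards $\gamma$ and $\gamma'$. In $I_\Gamma$, the relation $\gamma$ is $0\le x<y\le n$, and $\gamma'$ holds if $n<100$. Let $F_0$ have one element, with $\gamma$ empty and $\gamma'$ true. Let $F_1$ be $\{0,\dots,100\}$, with $\gamma$ the strict order and $\gamma'$ false. Then $F_0\to I_\Gamma$ if $n<100$, and $F_1\to I_\Gamma$ otherwise. The values $n=0$ and $n=100$ show that both structures are sufficient. So $\{F_0,F_1\}$ is a tight cover.
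\end{example}

\subsection{Definition of the Combined Instantiation Scheme}

We first represent a cover by ground terms.

\begin{definition}
A \emph{naming} of a finite cover $\F$ identifies the elements of each $F\in\F$ with ground base terms. For each fact $(\gamma,\bar u)$ of $F$, where $\gamma=(D,\bar x)$, it also chooses a ground instance $D_{F,\gamma,\bar u}$ of $D$ in which $\bar x$ is replaced by $\bar u$. We require that in every $I\in\I$ the fresh constants can be interpreted so as to satisfy the ground formula
\[
W\ =\ \bigvee_{F\in\F}\ \ \bigwedge_{(\gamma,\bar u)\text{ fact of }F}\neg D_{F,\gamma,\bar u}.
\]
\end{definition}

Every finite cover has a computable naming: use distinct fresh constants for all the elements and for all the remaining variables of the clauses $E_F$. The requirement then follows from \eqref{eq:diag}. If a naming uses no fresh constant, then $W$ holds throughout $\I$ and can be omitted.

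\begin{definition}
Let $(\Gamma,S)$ be a problem and let $A$ be a $\Gamma$-structure whose elements are ground terms, by default fresh constants. A \emph{match} of $C\in S$ in $A$ is a map $\sigma$ from $\bar x_C$ and the base variables of $C^N$ to $A$ such that $\bar x_C\sigma\in\gamma_C^A$. We put
\[
S|_A=\{C^N\sigma\mid C\in S,\ \sigma\text{ is a match of $C$ in }A\}.
\]
Given a named finite cover $\F$ and an instantiation procedure $\Theta$ for $\N$, the set $\Theta[\F](S)$ consists of the clauses
\[
D_{F,\gamma_C,\bar x_C\sigma}\ \vee\ C^N\sigma\theta
\]
such that $F\in\F$, $C\in S$, $\sigma$ is a match of $C$ in $F$, and $C^N\sigma\theta\in\Theta(S|_F)$.
\end{definition}

Each of these clauses is a ground instance of $C$, because $C^B$ and $C^N$ share only interface variables. The procedure $\Theta$ is run once for each member of the cover. Its outputs on different inputs are never compared, which is why monotonicity and invariance play no role.

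\subsection{Completeness and Necessity}

For the converse we need only a very restricted kind of nesting specification.

\begin{definition}
A \emph{test specification} has, for each base sort $s$, an element sort $s'$ and one array $a_s:s\to s'$. Its other symbols are countably many predicates on element sorts. Its axioms are finite clauses whose literals have the form $\neg P(\bar y)$, where $P$ is one of these predicates and $\bar y$ is a tuple of variables. Its class $\CC$ contains all finite sets of nesting clauses without variables of element sorts.
\end{definition}

The problems of a test specification are ground, so the identity is a complete and terminating procedure for it. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\B=(\I,\GG)$ be a base specification.
\begin{enumerate}
\item Let $\Theta$ be a complete instantiation procedure for a nesting specification $\N$, let $(\Gamma,S)$ be a problem of $\N[\B]$, and let $\F$ be a named tight cover of $\Gamma$. Then $S$ and $\{W\}\cup\Theta[\F](S)$ are equisatisfiable. If $\Theta$ is terminating, the latter set is finite.
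\item The following are equivalent:
\begin{enumerate}
\item[(a)] some algorithm computes a tight cover of every $\Gamma\in\GG$;
\item[(b)] $\N[\B]$ is decidable for every decidable nesting specification $\N$;
\item[(c)] $\N[\B]$ is decidable for every decidable test specification $\N$.
\end{enumerate}
\end{enumerate}
\end{theorem}

In (b) and (c), the decision procedure may depend on $\N$ in any way. We prepare the proof with two groups of lemmas.

\subsubsection{Transfer of Models}

Fix a problem $(\Gamma,S)$ of $\N[\B]$.

\begin{lemma}\label{lem:sound}
Let $\F$ be a named finite cover of $\Gamma$. If $S$ is satisfiable, then so is $S\cup\{W\}$, and $S|_F$ is $\N$-satisfiable for some $F\in\F$.
\end{lemma}

\begin{proof}
In a model of $S$, interpret the fresh constants so that the disjunct of $W$ for some $F$ holds. Let $\sigma$ be a match of $C$ in $F$. The clause $D_{F,\gamma_C,\bar x_C\sigma}\vee C^N\sigma$ is an instance of $C$, and its base part is ground and false. So the model satisfies $C^N\sigma$.
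\end{proof}

\begin{lemma}\label{lem:pull}
If $J\in\I$, $J_\Gamma\to A$ and $S|_A$ is $\N$-satisfiable, then $S$ is satisfiable.
\end{lemma}

\begin{proof}
Let $h:J_\Gamma\to A$ be a homomorphism and let $M\models\Ax\cup S|_A$. For an element $d$ of $J$, let $g(d)$ be the value in $M$ of the term $h(d)$. Extend $g$ by the identity on the nesting sorts of $M$. Define $K$ to agree with $J$ on the base signature and with $M$ on the nesting sorts, and put
\[
f^K(d_1,\dots,d_k)=f^M(g(d_1),\dots,g(d_k))
\]
for every nesting function or predicate symbol $f$.

Let $\nu$ be a valuation in $K$, and let $t$ be a term built from variables and nesting symbols. By induction, $g$ sends the value of $t$ under $(K,\nu)$ to its value under $(M,g\circ\nu)$. Equations in nesting clauses have nesting sorts, on which $g$ is the identity. Therefore every nesting literal has the same truth value under $(K,\nu)$ and $(M,g\circ\nu)$. In particular $K\models\Ax$.

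Now let $C\in S$ and suppose that $\nu$ falsifies $C^B$. Then $(\gamma_C,\nu(\bar x_C))$ is a fact of $J_\Gamma$, so $h\circ\nu$ restricts to a match $\sigma$ of $C$ in $A$. Since $M\models C^N\sigma$, the clause $C^N$ is true under $(M,g\circ\nu)$, and hence under $(K,\nu)$. Thus $K\models S$.
\end{proof}

\subsubsection{Construction of Test Specifications}

A class $\K$ of finite $\Gamma$-structures is \emph{downward closed} if $F'\to F$ and $F\in\K$ imply $F'\in\K$. It is \emph{realized} if, for some $J\in\I$, all finite substructures of $J_\Gamma$ belong to $\K$. The next lemma expresses realization as a satisfiability problem.

\begin{lemma}\label{lem:test}
Let $(\Gamma_e)_{e\in\mathbb N}$ be a computable sequence of guard sets, and let $\K_e$ be a downward closed class of finite $\Gamma_e$-structures. There are a test specification $\N$ and a computable sequence of clause sets $S_e$ such that:
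\begin{enumerate}
\item $(\Gamma_e,S_e)$ is a problem of $\N[\B]$ whenever $\Gamma_e\in\GG$, and $S_e$ is satisfiable if and only if $\K_e$ is realized;
\item if the relation $F\notin\K_e$ is recursively enumerable, then $\N$ is enumerable;
\item if this relation is decidable, then $\N$ is decidable.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a nullary predicate $q_e$ for each $e$. For each $\gamma\in\Gamma_e$, take a predicate $P_{e,\gamma}$ on the element sorts that correspond to the interface of $\gamma$. In an interpretation $M$, the predicates $P_{e,\gamma}$ make the element sorts into a $\Gamma_e$-structure $M_e$. For each $e$ and each finite $F\notin\K_e$, include the axiom
\[
\neg q_e\ \vee\bigvee_{(\gamma,\bar u)\text{ fact of }F}\neg P_{e,\gamma}(y_{\bar u}),
\]
where the $y_u$ are now variables of element sorts. It says that if $q_e$ holds, then $F\not\to M_e$. By downward closure, the axioms of index $e$ together say that if $q_e$ holds, then every finite substructure of $M_e$ is in $\K_e$. Item 2 is immediate.

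Writing $a$ for the arrays applied componentwise, put
\[
S_e=\{q_e\}\cup\{D\vee P_{e,\gamma}(a(\bar x))\mid\gamma=(D,\bar x)\in\Gamma_e\}.
\]
The clause $q_e$ has the trivial guard. An interpretation $M$ with base part $J$ satisfies $S_e$ exactly when $q_e$ holds and $a$ is a homomorphism $J_{\Gamma_e}\to M_e$. If $M$ also satisfies the axioms, every finite substructure of $J_{\Gamma_e}$ maps to a member of $\K_e$ and so belongs to $\K_e$. Conversely, suppose that $J$ realizes $\K_e$. Let $M_e$ be a copy of $J_{\Gamma_e}$, let $a$ be the copying map, and let $q_{e'}$ hold only for $e'=e$. This gives a model of $S_e$ and of the axioms, proving item 1.

For item 3, consider an $\N$-problem. Base symbols are unconstrained, so its distinct terms $a_s(t)$ can be treated as independent constants. In a model, restrict the element sorts to the values of these constants, keeping one element in any sort that would become empty. Make all predicates of index $e$ false if $e$ does not occur in the problem. Both operations preserve the problem and the axioms. It therefore suffices to inspect finitely many finite interpretations $M$. Such an $M$ satisfies the axioms if and only if $M_e\in\K_e$ for each of the finitely many $e$ with $q_e$ true, and this is decidable.
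\end{proof}

For a set $\F$ of finite $\Gamma$-structures, we use two downward closed classes. $\Forb(\F)$ consists of the finite structures to which no member of $\F$ maps. $\Hom(\F)$ consists of the finite structures that map to some member of $\F$.

\begin{lemma}\label{lem:classes}
$\Forb(\F)$ is realized if and only if $\F$ is not a cover. If $\F$ is finite, then $\Hom(\F)$ is realized if and only if some member of $\F$ is sufficient.
\end{lemma}

\begin{proof}
A finite structure maps to $J_\Gamma$ exactly when it maps to a finite substructure of $J_\Gamma$. This gives the first claim. The second follows from Proposition~\ref{prop:compact}.
\end{proof}

\subsubsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} If $S$ is satisfiable, then so is $\{W\}\cup\Theta[\F](S)$ by Lemma~\ref{lem:sound}. Conversely, a model of the latter set satisfies the disjunct of $W$ for some $F$. It falsifies all the clauses $D_{F,\gamma,\bar u}$, and so satisfies $\Theta(S|_F)$. By completeness of $\Theta$, the set $S|_F$ is $\N$-satisfiable. Since $F$ is sufficient, $S$ is satisfiable by Lemma~\ref{lem:pull}. The claim about finiteness is clear from the definition.

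\emph{Part 2.} Assume (a). By Lemmas~\ref{lem:sound} and~\ref{lem:pull}, $S$ is satisfiable if and only if $S|_F$ is $\N$-satisfiable for some $F$ in the computed cover. These are finitely many $\N$-problems, so (b) holds. Clearly (b) implies (c). We now assume (c) and prove (a).

\emph{Step 1: sufficiency is decidable.} Enumerate all pairs $(\Gamma,F)$ of a guard set and a finite $\Gamma$-structure, and apply Lemma~\ref{lem:test} to the classes $\Hom(\{F\})$. This gives a single decidable test specification. By (c) and Lemma~\ref{lem:classes}, we can decide, given $\Gamma\in\GG$ and $F$, whether $F$ is sufficient.

\emph{Step 2: finite covers can be recognized.} Do the same with all pairs $(\Gamma,\F)$, where $\F$ is finite, and the classes $\Forb(\F)$. We can then decide, given $\Gamma\in\GG$ and a finite $\F$, whether $\F$ is a cover.

\emph{Step 3: tight covers exist.} Fix $\Gamma\in\GG$. For $t\in\mathbb N\cup\{\infty\}$, let $\F_t$ be the set of sufficient finite structures with at most $t$ elements, and let $\HH_t$ be the set of insufficient ones with at most $t$ elements. For finite $t$, these sets are finite and computable from $t$ by Step 1. If $F$ is sufficient and $F\to F'$, then $F'$ is sufficient. It follows that, for every finite $F$ with $|F|\le t$,
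\begin{equation}\label{eq:agree}
F\in\Forb(\F_t)\iff F\text{ is insufficient}\iff F\in\Hom(\HH_t).
\end{equation}

Let $t(e)\in\mathbb N\cup\{\infty\}$ be the running time of the $e$-th Turing machine on empty input, and put
\[
\K_e=\Forb(\F_{t(e)}),\qquad \K'_e=\Hom(\HH_{t(e)}).
\]
Membership in both classes is decidable uniformly in $e$. Indeed, given $F$, run machine $e$ for $|F|$ steps. If it halts, we know $t(e)$, and we can compute $\F_{t(e)}$ and $\HH_{t(e)}$ and test membership directly. If it does not, then $|F|\le t(e)$ and we use \eqref{eq:agree} and Step 1. By Lemma~\ref{lem:test} and (c), the two sets
\[
X=\{e\mid\K_e\text{ is realized}\},\qquad X'=\{e\mid\K'_e\text{ is realized}\}
\]
are decidable.

Suppose that $\F_t$ is not a cover for any finite $t$. There are two cases.
\begin{itemize}
\item $\F_\infty$ is a cover. By Lemma~\ref{lem:classes}, $\K_e$ is realized exactly when $t(e)$ is finite. So $X$ is the halting set.
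\item $\F_\infty$ is not a cover. If $t(e)=\infty$, then $\K'_e=\Forb(\F_\infty)$ by \eqref{eq:agree}, and this class is realized. If $t(e)$ is finite, then $\HH_{t(e)}$ is a finite set with no sufficient member, so $\K'_e$ is not realized, by Lemma~\ref{lem:classes}. So $X'$ is the complement of the halting set.
\end{itemize}
Both cases are impossible. Hence $\F_t$ is a cover for some finite $t$, and it is tight by definition.

\emph{Step 4: computation.} Given $\Gamma\in\GG$, compute $\F_0,\F_1,\dots$ by Step 1, until Step 2 reports a cover. By Step 3 the search ends.
\end{proof}

\subsection{Refutational Completeness}

If we only want to refute the unsatisfiable problems, the cover may be chosen according to the nesting parts of the clauses. This leads to a weaker condition.

\begin{theorem}\label{thm:semi}
For a base specification $\B=(\I,\GG)$, the following are equivalent:
\begin{enumerate}
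\item[(a)] it is semi-decidable, given $\Gamma\in\GG$ and a finite $\F$, whether $\F$ is a cover of $\Gamma$, and every recursively enumerable cover of a guard set in $\GG$ contains a finite cover;
\item[(b)] unsatisfiability in $\N[\B]$ is semi-decidable for every enumerable nesting specification $\N$.
\end{enumerate}
When they hold and $\N$ is enumerable, a problem $(\Gamma,S)$ is unsatisfiable if and only if $\Gamma$ has a finite cover $\F$ such that $S|_F$ is $\N$-unsatisfiable for all $F\in\F$.
\end{theorem}

\begin{proof}
Assume (a) and let $\N$ be enumerable. Let $\mathcal R$ be the set of finite $F$ for which $S|_F$ is $\N$-unsatisfiable. It can be enumerated from $(\Gamma,S)$, by the completeness of first-order logic. If $\mathcal R$ contains a finite cover, then $S$ is unsatisfiable by Lemma~\ref{lem:sound}.

Conversely, let $S$ be unsatisfiable and let $J\in\I$. By Lemma~\ref{lem:pull}, $S|_{J_\Gamma}$ is $\N$-unsatisfiable. By first-order compactness, so is $S|_F$ for some finite substructure $F$ of $J_\Gamma$. Thus $\mathcal R$ is a cover, and by (a) it contains a finite one. This proves the last assertion. Searching for a finite cover in $\mathcal R$ gives (b).

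Assume (b). The test specification used in Step 2 above is enumerable, so being a finite cover is semi-decidable. For the rest we argue as in the Rice--Shapiro theorem. Suppose that $F_0,F_1,\dots$ is a computable enumeration of a cover of some $\Gamma\in\GG$ that contains no finite cover. Put $\K_e=\Forb(\{F_i\mid i<t(e)\})$. The relation $F\notin\K_e$ is recursively enumerable, so Lemma~\ref{lem:test} yields an enumerable specification. By Lemma~\ref{lem:classes}, $S_e$ is unsatisfiable exactly when $t(e)=\infty$. Then (b) would make non-halting semi-decidable, a contradiction.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Base-Complete Specifications}

We first show that the hypotheses of \cite{EP} imply ours. Let $T$ be a finite set of base clauses. Let $\Gamma_T$ consist of the trivial guard and the guards $(D,\bar x)$ such that $D\in T$ and $\bar x$ lists all variables of $D$. Following \cite{EP}, let $T^\star_\vee$ be the set of finite disjunctions of clauses obtained from those of $T$ by substituting variables for variables. Let $U_{\downarrow G}$ be the set of instances of $U$ in which every variable is replaced by a term of $G$.

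A base-complete procedure \cite[Definition 21]{EP} assigns to each clause set $U$ a finite set $G_U$ of ground terms such that $U$ and $U_{\downarrow G_U}$ are equisatisfiable. Its two other conditions give $G_U\subseteq G_{T^\star_\vee}\subseteq G_T$ for $U\subseteq T^\star_\vee$. So $G=G_T$ has the following property:
\begin{equation}\label{eq:bc}
\text{if $U\subseteq T^\star_\vee$ has no model in $\I$, then neither does $U_{\downarrow G}$.}
\end{equation}
Enlarging $G$ preserves \eqref{eq:bc}, and every sort has a constant in \cite{EP}. We may thus assume that $G$ contains a term of each base sort.

\begin{proposition}\label{prop:bc}
Let $G$ be a finite set of ground terms of the base signature that contains a term of each base sort and satisfies \eqref{eq:bc}. Then $\Gamma_T$ has a tight cover, with a naming that substitutes only terms of $G$.
\end{proposition}

\begin{proof}
Write $\Gamma=\Gamma_T$. For $I\in\I$, let $F_I$ be the structure on $G$ in which $((D,\bar x),\bar u)$ is a fact if $D\{\bar x\mapsto\bar u\}$ is false in $I$. There are finitely many such structures, and evaluation of terms is a homomorphism $F_I\to I_\Gamma$. They form a cover named by $G$, since $I$ satisfies the disjunct of $W$ for $F_I$.

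Suppose that some $F_I$ is insufficient, and let
\[
U=\{E_A\mid A\text{ is finite and }A\not\to F_I\}\subseteq T^\star_\vee .
\]
For each $J\in\I$, Proposition~\ref{prop:compact} gives a finite substructure $A$ of $J_\Gamma$ with $A\not\to F_I$. Then $J\not\models E_A$ by \eqref{eq:diag}. So $U$ has no model in $\I$. By \eqref{eq:bc}, some $E_A\in U$ has an instance $E_A\rho$ over $G$ that is false in $I$. The map $u\mapsto y_u\rho$, extended arbitrarily to elements that occur in no fact, is a homomorphism $A\to F_I$. This is a contradiction.
\end{proof}

With this naming $W$ can be omitted. Part 1 of Theorem~\ref{thm:main} therefore gives a complete procedure consisting of ground instances alone, as \cite[Theorem 25]{EP} does, but for every complete nesting procedure. That theorem also states that its procedure is monotonic and invariant, so that it meets the conditions imposed there on nesting procedures. We neither require nor claim these two properties.

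Our condition on the base is strictly weaker than base-completeness.

\begin{example}
Over $\I_\ZZ$, the set $T=\{x+x\not\simeq n,\ x+x+1\not\simeq n\}$ is unsatisfiable. Set all parameters other than $n$ to $0$. Each ground term then has the form $\alpha n+\beta$ with $\alpha,\beta\in\ZZ$, so each ground instance is false for at most one value of $n$. Hence every finite set of ground instances is satisfiable, and no base-complete procedure handles $T$.

In every interpretation, however, exactly one of the two guard relations is nonempty. So the two one-element structures in which exactly one of them holds form a tight cover. The formula $W$ is $c+c\simeq n\vee c'+c'+1\simeq n$, with fresh constants $c,c'$.
\end{example}

\subsection{Arrays with Integer Indices}

In this subsection $\I=\I_\ZZ$.

\begin{definition}
An \emph{order guard} is a guard whose non-ground atoms have the form $s\le s'$, $s\simeq s'$ or $s\simeq_k s'$, where each of $s,s'$ is a variable or a ground term. Atoms may occur with either sign, and ground atoms are unrestricted. The \emph{thresholds} of a set $\Gamma$ of order guards are $0$ and the ground terms that occur as $s$ or $s'$ in its non-ground atoms.

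A guard of $\Gamma$ is \emph{monotone} if all its non-ground literals have the form $s\not\le s'$. It is \emph{bounded} if, in every $I_\Gamma$, all entries of the tuples in its relation lie between the least and the greatest threshold.
\end{definition}

Monotone guards are those of the array property fragment. The guard of \eqref{eq:inj} is bounded but not monotone.

\begin{theorem}\label{thm:int}
For sets $\Gamma$ of order guards over $\I_\ZZ$:
\begin{enumerate}
\item every cover of $\Gamma$ contains a finite cover, and it is decidable whether a given finite set is a cover of $\Gamma$;
\item it is decidable whether $\Gamma$ has a tight cover, and one can be computed if it does;
\item $\Gamma$ has a tight cover if each of its guards is bounded or monotone.
\end{enumerate}
\end{theorem}

We use the decidability of Presburger arithmetic and Dickson's lemma, which states that $\mathbb N^k$ is well-quasi-ordered componentwise. Comparing interpretations by the gaps between thresholds is in the spirit of \cite{BW}. The thinning argument for item 2 is a simple case of the Ramsey arguments of \cite{BPT,Voigt}.

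\begin{proof}
Let $t_1,\dots,t_r$ be the thresholds, and let $m\ge1$ be a common multiple of the moduli in $\Gamma$. We start with an observation. Suppose that $I$ and $I'$ agree on the ground atoms of $\Gamma$. Suppose also that $\varepsilon:\ZZ\to\ZZ$ is strictly increasing, preserves residues modulo $m$, and sends each $t_i^I$ to $t_i^{I'}$. Then $\varepsilon$ preserves the truth value of every atom of $\Gamma$, so it is a homomorphism $I_\Gamma\to I'_\Gamma$.

Write $I\preceq I'$ if the two interpretations agree on the ground atoms of $\Gamma$, on all comparisons $t_i\le t_k$ and on the residues of the $t_i$ modulo $m$, and if
\[
|t_i^I-t_k^I|\le|t_i^{I'}-t_k^{I'}|\qquad\text{for all }i,k.
\]
In this case the numbers $\delta_i=t_i^{I'}-t_i^I$ are multiples of $m$, and $t_i^I\le t_k^I$ implies $\delta_i\le\delta_k$. Put $\varepsilon(d)=d+\delta_i$, where $t_i^I$ is the greatest threshold not exceeding $d$, or the least threshold if there is none. The observation gives $I_\Gamma\to I'_\Gamma$.

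By Dickson's lemma $\preceq$ is a well-quasi-order. So there are $I^1,\dots,I^p$ such that every $I$ satisfies $I^j\preceq I$ for some $j$. For given values of the finitely many relevant parameters in $I^1,\dots,I^p$, this property is a Presburger sentence. We can therefore find such a list by search. Let $A_j=I^j_\Gamma$, and let $\lambda_j$ and $\mu_j$ be the least and the greatest threshold in $I^j$. Every $I_\Gamma$ receives a homomorphism from some $A_j$.

\emph{Item 1.} A cover contains, for each $j$, a structure that maps to $A_j$. These structures already form a cover. For finite $\F$, being a cover is a Presburger sentence by \eqref{eq:diag}.

\emph{Item 2.} Identify two integers if they are congruent modulo $m$ and are both greater than $\mu_j$ or both less than $\lambda_j$. Let $Q_j$ be the resulting quotient of $A_j$, whose facts are the images of the facts of $A_j$. It is finite and sufficient. It is also computable, since the classes and the relations are Presburger definable.

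We claim that every sufficient $F$ receives a homomorphism from some $Q_j$. There is a homomorphism $h:A_j\to F$ for some $j$. Cut the integers above $\mu_j$ into consecutive blocks of length $m$. On each block, $h$ gives a word of length $m$ over $F$, so infinitely many blocks carry the same word. Let $\varepsilon$ translate the $i$-th block onto the $i$-th of these blocks. Define $\varepsilon$ symmetrically below $\lambda_j$, and as the identity on $[\lambda_j,\mu_j]$. By the observation, $\varepsilon$ is an endomorphism of $A_j$. The homomorphism $h\circ\varepsilon$ is constant on each class, so it induces a homomorphism $Q_j\to F$. This proves the claim.

Consequently, if any tight cover exists, then $\{Q_1,\dots,Q_p\}$ is a cover. Whenever this set is a cover, it is tight. We test it using item 1.

\emph{Item 3.} Let $\kappa(d)=\max(\lambda_j,\min(\mu_j,d))$. This map is nondecreasing and fixes the thresholds, so it preserves the relations of monotone guards. It fixes all tuples in the relations of bounded guards. Thus $A_j$ maps to its substructure on $[\lambda_j,\mu_j]$, and these $p$ substructures form a tight cover.
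\end{proof}

\begin{corollary}\label{cor:int}
Over $\I_\ZZ$:
\begin{enumerate}
\item for every decidable $\N$, satisfiability is decidable for problems whose guards are bounded or monotone order guards;
\item for every enumerable $\N$, unsatisfiability is semi-decidable for problems with arbitrary order guards;
\item given a set $\Gamma$ of order guards, one can decide whether $\N[(\I_\ZZ,\{\Gamma\})]$ is decidable for every decidable $\N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:int} with Theorem~\ref{thm:main} for items 1 and 3, and with Theorem~\ref{thm:semi} for item 2.
\end{proof}

Item 1 covers injectivity and strict sortedness on intervals with symbolic bounds, for any decidable theory of elements. The bounds cannot be dropped. For the relation $x\ne y$ on all of $\ZZ$, every sufficient structure has a loop, so there is no tight cover. By Theorem~\ref{thm:main}, this guard leads to undecidability for some decidable theory of elements. It also shows that the condition of Theorem~\ref{thm:semi} is strictly weaker than that of Theorem~\ref{thm:main}.

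\begin{example}
For $i\in\{0,1\}$, consider the guard with interface $(x,y)$ and clause
\[
x\not\le y\ \vee\ x\not\simeq_2 i\ \vee\ y\not\simeq_2 1-i .
\]
The union of the two relations is acyclic and contains the infinite path $0,1,2,\dots$. In a sufficient structure this union must contain a cycle, so such a structure maps to no $I_\Gamma$. There is no tight cover.

These guards belong to the arithmetic fragment for which \cite[Section 4.1.1]{EP} asserts base-completeness. By Proposition~\ref{prop:bc}, that assertion does not hold as stated; its proof omits the literals $x\not\le y$. For a direct counterexample, take
\[
x\not\le y\vee y\not\le z\vee x\not\simeq_2 0\vee y\not\simeq_2 1\vee z\not\simeq_2 0 .
\]
This clause is unsatisfiable. A false instance needs three distinct values, whereas the procedure given there, with modulus $2$, uses two terms. The main theorem of \cite{EP} is not affected, and item 2 of Corollary~\ref{cor:int} restores refutational completeness for this fragment when $\N$ is enumerable.
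\end{example}

Item 2 of Theorem~\ref{thm:int} does not extend to all of Presburger arithmetic.

\begin{proposition}
If the base signature has a predicate for every Presburger formula, then the existence of a tight cover is undecidable, even without parameters.
\end{proposition}

\begin{proof}
Halting from zero counters is undecidable for deterministic two-counter machines \cite{Minsky}. Given such a machine, with initial state $0$, code state $q$, counters $c_1,c_2$ and step count $k$ by any number $2^{c_1}3^{c_2}5^k7^qw$, where $w>0$ is coprime to $210$. Let $R$ relate each non-halting code to the code of the next configuration with the same $w$, and each halting code to itself. This relation is Presburger definable. Take guards defining $R$ and $\{1\}$. All the structures $I_\Gamma$ coincide, so a tight cover exists if and only if this structure has an endomorphism with finite image.

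Since $R$ is a partial function, every endomorphism fixes the run $n_0=1,n_1,\dots$ pointwise. If the machine does not halt, the image is therefore infinite. Suppose that it halts at $n_\ell$. Send each code from which $n_\ell$ is reachable to $n_k$, where $k\le\ell$ is its step count, and send all other integers to $n_\ell$. This is an endomorphism with finite image.
\end{proof}

\subsection{Finite Data Structures}

The base may also describe the shape of a data structure. The following search for minimal shapes is in the style of Valk and Jantzen \cite{VJ}.

\begin{proposition}
Let $\I$ be a recursively enumerable class of finite interpretations of a finite signature, well-quasi-ordered by embeddability. Suppose it is decidable whether a finite set of base clauses has a model in $\I$. Then a tight cover can be computed for every guard set.
\end{proposition}

\begin{proof}
Each $I_\Gamma$ is finite and sufficient. An embedding of $I$ in $I'$ preserves literals, so it is a homomorphism $I_\Gamma\to I'_\Gamma$. By the well-quasi-order property, finitely many of the $I_\Gamma$ form a cover. Enumerate the finite sets $\F$ of such structures until $\{E_F\mid F\in\F\}$ has no model in $\I$. By \eqref{eq:diag}, this test succeeds exactly for covers.
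\end{proof}

\begin{example}
Let $\I$ consist of the nonempty words of a context-free language, viewed as sets of positions with their order and one predicate per letter. Embeddability is the scattered subword order, which is a well-quasi-order \cite{Higman}. A finite set of clauses defines, effectively, a regular language, and emptiness of its intersection with a context-free language is decidable. Hence universally quantified constraints on the data stored along such words, for instance along well-bracketed documents, are decidable for every decidable nesting specification.
\end{example}

\section{Discussion}\label{sec:disc}

We have shown that a base specification can be combined with every decidable nesting specification exactly when its tight covers are computable. In that case finite instantiation of the base variables performs the combination, and the nesting procedure is used as a black box. Conversely, showing that one guard set has no tight cover, often by a short argument about loops or cycles, rules out every general combination method for it.

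The results have three limits. First, the converse concerns all decidable nesting specifications together. The test specifications are artificial and have infinite signatures, so a guard set without a tight cover may still be decidable over a given natural theory. Second, we give no complexity bounds: covers are found by search and can be large. Third, base and nesting sorts are disjoint, so a constraint such as $a(n)\simeq n$ is outside the framework. It would be interesting to find the exact condition when the two theories share parameters, since the passage from $I$ to $J$ must then preserve their values.

\end{document}
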